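\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\W}{\mathbb W}
\newcommand{\G}{\mathbb G}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Root-$n$ limit theory for shape-restricted additive Cox regression at every true shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity, convexity and concavity restrictions allow a Cox model to have nonlinear additive effects without smoothing parameters. The resulting estimator is known to be consistent on a bounded parameter space. Its linear coefficients have been shown to be asymptotically normal when the true components are strongly monotone, strongly convex or strongly concave. In this paper we remove both the bound and these conditions on the true components. Under regularity conditions on the covariates and the censoring, the linear coefficients, the integrated components and the Breslow estimator converge jointly at rate $n^{-1/2}$ for every true function of the assumed shape. The limit is described by projecting Gaussian white noise on a tangent cone, and the same projection gives the limit of the partial likelihood ratio. We obtain a necessary and sufficient condition for the efficient normal limit, under which Wilks' theorem also holds. When the condition fails, the limit can be biased and non-normal, even under a convex or concave restriction.
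\end{abstract}

\section{Introduction}

In many survival studies the direction or the curvature of a covariate effect is known, while its functional form is not. Shape-restricted likelihood methods use this knowledge in place of a smoothing parameter. Chen and Samworth (2016) developed such methods for generalized additive models, and Chung et al.\ (2018) studied the Cox model with a monotone effect. Huang (2002) and Cheng (2009) treated the linear coefficients of partially linear isotonic regression. For the additive Cox model, Huang (1999) derived the information bound and attained it with polynomial splines.

Deng et al.\ (2021) introduced the shape-restricted Cox model, called SR-Cox, in which each covariate is assigned one of nine shapes. They proved consistency when the likelihood is maximized over a bounded set. The strongest subsequent result that we know is due to Lang, Liu and Qin (2024). They give the rate $n^{-1/3}$, or $n^{-2/5}$ in the absence of monotone components, for the components and for the Breslow estimator. They also give asymptotic normality and efficiency of the linear coefficients. For this they require each monotone component to have a Lipschitz inverse, and each convex or concave component to be strongly so. This excludes a covariate with no effect, a plateau, and a linear or piecewise linear effect fitted as convex. It also excludes the concave functions $-|x|$ and $-2x$ used in the experiments of Deng et al.\ (2021).

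In these cases the true parameter lies on the boundary of the parameter space. For finitely many parameters, limits at the boundary are described by tangent cones (Chernoff 1954; Geyer 1994). For a single monotone density, Jankowski (2014) and Beare and Fang (2017) found root-$n$ limits of linear functionals in the presence of flat pieces. Chen and Wellner (2016) treated univariate convex least squares on linear pieces. Lee (2024) discusses the loss of regularity when a shape restriction on a nuisance function nearly binds, and constructs tests that avoid it. To our knowledge, no limit law has been available at such points for the estimator in a semiparametric additive model.

In this paper we obtain that law for SR-Cox. The results cover all nine shapes in any combination.
\begin{itemize}
\item The estimator is consistent without a bound on the parameter space (Proposition 1).
\item For every true function of the assumed shape, the linear coefficients, the integrated components and the Breslow estimator have a joint root-$n$ limit, and the partial likelihood ratio converges in distribution (Proposition 4, the main result). Jumps of monotone components, kinks, and infinitely many flat or linear pieces are allowed.
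\item The efficient normal limit holds if and only if the least favorable direction and its negative both lie in the tangent cone. In particular, strict monotonicity or strict curvature suffices, with no quantitative lower bound, and then the likelihood ratio is asymptotically chi-squared (Proposition 5).
\end{itemize}
The main tool is a Lipschitz inequality for projections on additive shape cones, in a norm weak enough to contain white noise (Proposition 3). It is related to the lemma of Marshall (1970) and its convex version by D\"umbgen, Rufibach and Wellner (2007). Those results compare a fit with a function that already has the shape, whereas we compare the fits to two arbitrary inputs.

Section 2 defines the estimator and states the consistency result. Section 3 gives the limit distribution, and Section 4 treats efficiency and bias. Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

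\section{Cox regression with shape-restricted additive effects}

Let $\tilde T$ be the failure time, $C$ the censoring time, and $U=(Z,X)\in\mathbb R^p\times[0,1]^d$ the covariates. We observe $n$ independent copies of $(T,\Delta,U)$, where $T=\min(\tilde T,C)$ and $\Delta=1\{\tilde T\le C\}$. Write $Y(t)=1\{T\ge t\}$. The conditional cumulative hazard is
\[
\Lambda_0(t)\exp\{\theta_0(z,x)\},\qquad \theta_0(z,x)=\beta_0^\top z+\sum_{j=1}^d r_{0j}(x_j).
\]

\subsection{The shapes and the estimator}

Covariates of the linear type are collected in $Z$. Each coordinate of $X$ is assigned one of the other eight shapes. We call increasing and decreasing the \emph{monotone types}. We call convex, concave, and their four combinations with a direction the \emph{curved types}. All shapes are meant in the non-strict sense.

Components are real functions on $[0,1]$, right-continuous for monotone types and continuous for curved types. We identify them by
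\begin{equation}
\int_{1/4}^{3/4}r_j(x)\,dx=0. \tag{1}
\end{equation}
Let $\cK$ be the convex cone of all $\theta=\beta^\top z+\sum_j r_j(x_j)$ with such components. A \emph{spline} has step-function components for monotone types and continuous piecewise linear components for curved types. For a finite $D\subset(0,1)$, let $\cK(D)$ be the polyhedral cone of splines in $\cK$ with knots in $D$.

The log partial likelihood and the Breslow estimator are
\[
\ell_n(\theta)=\sum_i\Delta_i\log\frac{e^{\theta(U_i)}}{\sum_lY_l(T_i)e^{\theta(U_l)}},
\qquad
\hat\Lambda(t;\theta)=\sum_{T_i\le t}\frac{\Delta_i}{\sum_lY_l(T_i)e^{\theta(U_l)}}.
\]
The supremum of $\ell_n$ need not be attained. We therefore let $\hat\theta=\hat\beta^\top z+\sum_j\hat r_j$ be any spline in $\cK$ such that
\begin{equation}
\ell_n(\hat\theta)\ge\sup_{\cK}\ell_n-\epsilon_n, \tag{2}
\end{equation}
where $\epsilon_n>0$ is any numerical tolerance tending to zero. Such a spline exists, because interpolation at the observed covariates preserves the shapes and the likelihood. Put $\hat\Lambda=\hat\Lambda(\cdot\,;\hat\theta)$. Let $pl_n(\beta)$ be the supremum of $\ell_n$ over the members of $\cK$ with coefficient $\beta$, and define
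\[
\mathrm{LR}_n=2\Big\{\sup_\beta pl_n(\beta)-pl_n(\beta_0)\Big\}.
\]

\subsection{Assumptions and consistency}

\head{Assumptions.}

A1). $\theta_0\in\cK$. The times $\tilde T$ and $C$ are independent given $U$. There is a $\tau<\infty$ such that $C\le\tau$ and $P(C=\tau\mid U)$ is bounded away from zero. The function $\Lambda_0$ is continuous, with $0<\Lambda_0(\tau)<\infty$.

A2). $Z$ is bounded, and $X$ has a density $f_X$ on $[0,1]^d$ that is bounded away from zero and infinity. For $a\ne0$, $a^\top Z$ is not almost surely equal to an additive function of $X$.

A3). The functions
\begin{align*}
m_0(t,x)&=f_X(x)E\{Y(t)e^{\theta_0(U)}\mid X=x\},\\
m_1(t,x)&=f_X(x)E\{ZY(t)e^{\theta_0(U)}\mid X=x\}
\end{align*}
have bounded variation in each $x_j$, uniformly in $t\le\tau$ and the other coordinates. If the $j$th type is curved, $m_0$ is continuous in $x_j$.

\medskip
Assumption A3 holds for \emph{every} $\theta_0\in\cK$ if the conditional density $f(x\mid z)$ and $P(C\ge t\mid z,x)$ are bounded and Lipschitz in $x$, uniformly in $(t,z)$. Indeed,
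\[
m_0(t,x)=\int f(x\mid z)P(C\ge t\mid z,x)\exp\{\theta_0-\Lambda_0(t)e^{\theta_0}\}\,dP_Z(z),
\]
$m_1$ has the same form with a factor $z$, and each $r_{0j}$ has bounded variation.

Throughout, $\delta_n=n^{-2/3}\log^5n$.

\head{Proposition 1.} {\it Under A1 and A2,}
\[
|\hat\beta-\beta_0|^2+\sum_j\int_{\delta_n}^{1-\delta_n}(\hat r_j-r_{0j})^2+\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda_0(t)|^2=O_p(\delta_n).
\]

The ends of the covariate range need separate treatment. Suppose that the $j$th type is increasing and that the subject $i$ with the smallest $X_j$ survives to $\tau$. This event has probability bounded away from zero. Sending $r_j$ to $-\infty$ at that subject alone raises $\ell_n(\hat\theta)$ by at least $e^{\hat\theta(U_i)}\hat\Lambda(\tau)$. By (2), $\hat\theta(U_i)$ must then tend to $-\infty$. Thus a fixed bound on the parameter space changes the estimator. For the same reason we cannot use uniform consistency on the whole range, which is the starting point of Lang, Liu and Qin (2024, Proposition 1).

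\section{Limit distribution at an arbitrary true shape}

\subsection{The information norm and the tangent cone}

Let $H$ be the space of functions $g=b^\top z+\sum_jg_j(x_j)$ with $g_j\in L_2[0,1]$ satisfying (1). Write $b(g)$ for the coefficient, and let $H_0=\{g:b(g)=0\}$. Define
\[
S(t)=E\{Y(t)e^{\theta_0(U)}\},\qquad \mu_tf=E\{Y(t)e^{\theta_0(U)}f(U)\}/S(t).
\]
With $\cov_t$ denoting covariance under $\mu_t$, put
\[
\langle f,g\rangle=\int_0^\tau\cov_t(f,g)\,S(t)\,d\Lambda_0(t).
\]
The Appendix shows that $\|g\|^2=\langle g,g\rangle$ is comparable to $|b|^2+\sum_j\int g_j^2$. Hence $H$ is a Hilbert space.

The tangent cone $\cT$ is the closure in $H$ of $\{t(\theta-\theta_0):t\ge0,\ \theta\in\cK\}$, and $\cT_0=\cT\cap H_0$. A \emph{binding interval} of $r_{0j}$ is a maximal open interval on which it is constant, for a monotone type, or affine, for a curved type.

\head{Proposition 2.} {\it Assume A1 and A2. An element $g\in H$ belongs to $\cT$ if and only if, for each $j$ and on each binding interval of $r_{0j}$, the following holds up to null sets. For a monotone type, $g_j$ has the prescribed direction. For a curved type, $g_j$ has the prescribed curvature; if the type includes a direction and $r_{0j}$ is constant on the interval, $g_j$ also has that direction.}

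\subsection{Projecting white noise}

A \emph{score functional} is a map $L(g)=a^\top b(g)+\sum_j\int g_j\,d\sigma_j$, where the $\sigma_j$ are finite signed measures of total mass zero. The derivative $\dot\ell_n(\theta)$ is one example. Another is $\langle f,\cdot\rangle$ for $f\in H$, which we identify with $f$. These functionals ignore additive constants. For a closed convex set $\mathcal C$, write
\[
\Pi_{\mathcal C}L=\arg\max_{g\in\mathcal C}\{L(g)-\tfrac12\|g\|^2\}.
\]
This is well defined when $L\in H$, and also when $\mathcal C$ is a finite-dimensional set of bounded functions as used below.

Let $\cV$ consist of the functions $z_k$ and $1\{x_j\ge u\}$, $0\le u\le1$. We use two weak norms:
\[
\|L\|_*=\sup_{v\in\cV}|L(v)|,\qquad
\|g\|_w=|b(g)|+\sum_j\sup_u\Big|\int_{1/2}^ug_j\Big|.
\]

\head{Proposition 3.} {\it Under A1--A3 there is a constant $K$ such that, for all finite knot sets $D$ and all score functionals $L,L'$,}
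\begin{equation}
\|\Pi_{\mathcal C}L-\Pi_{\mathcal C}L'\|_w\le K\|L-L'\|_* \tag{3}
\end{equation}
{\it for $\mathcal C=\cK(D)$ and $\mathcal C=\cK(D)\cap H_0$. For $L,L'\in H$, the inequality also holds with $\mathcal C=\cT$ and $\mathcal C=\cT_0$.}

\medskip
Let $H_*$ and $H_w$ be the completions of $H$ in the two weak norms. By (3), $\Pi_\cT$ and $\Pi_{\cT_0}$ extend uniquely to Lipschitz maps from $H_*$ to $H_w$. The expressions $b(g)$ and $\int_{1/2}^ug_j$ extend continuously to $H_w$. So do $\mu_tg$ and $\langle z_k,g\rangle$, by (15) below.

Let $\W$ be the centered Gaussian process on $H$ with covariance $\langle f,g\rangle$. For an orthonormal basis $(\phi_k)$, put $\xi_k=\W(\phi_k)$ and $\W_m=\sum_{k\le m}\xi_k\phi_k$. The process $u\mapsto\W(1\{x_j\ge u\})$ has a continuous version, since its increments have variance $O(|u-u'|)$. The theorem of It\^o and Nisio (1968) then gives $\|\W_m-\W\|_*\to0$ almost surely. Thus $\W\in H_*$, and we can define
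\[
\G=\Pi_\cT\W=\lim_m\Pi_\cT\W_m\quad\text{in }H_w.
\]
Finally, let $\mathbb B$ be a centered Gaussian process, independent of $\W$, with covariance $\int_0^{t\wedge t'}d\Lambda_0/S$.

\subsection{The main result}

\head{Proposition 4.} {\it Assume A1--A3, with no further condition on $\theta_0\in\cK$. Then, jointly in distribution,}
\begin{align*}
\sqrt n(\hat\beta-\beta_0)&\ \Rightarrow\ b(\G),\\
\sqrt n\int_{1/2}^u(\hat r_j-r_{0j})&\ \Rightarrow\ \int_{1/2}^u\G_j,\qquad j=1,\ldots,d,\\
\sqrt n\{\hat\Lambda(t)-\Lambda_0(t)\}&\ \Rightarrow\ \mathbb B(t)-\int_0^t\mu_s\G\,d\Lambda_0(s),\\
\mathrm{LR}_n&\ \Rightarrow\ \lim_m\big(\|\Pi_\cT\W_m\|^2-\|\Pi_{\cT_0}\W_m\|^2\big).
\end{align*}
{\it The processes converge in the uniform norm, for $u$ in any compact subset of $(0,1)$ and $t\in[0,\tau]$. The limit over $m$ exists and is finite almost surely.}

\section{Efficiency and bias of the linear coefficients}

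Let $h^{(k)}$ be the orthogonal projection of $z_k$ on $H_0$. The vector $h=(h^{(1)},\ldots,h^{(p)})^\top$ is the least favorable direction. The matrix $I$ with entries $\langle z_k-h^{(k)},z_l-h^{(l)}\rangle$ is the efficient information of Huang (1999) for the additive model, and it is nonsingular by A2. For $a\ne0$ put
\[
h_a=a^\top I^{-1}h,\qquad e_a=a^\top I^{-1}(z-h),\qquad \sigma_a^2=a^\top I^{-1}a=\|e_a\|^2.
\]
With $M_i(t)=\Delta_i1\{T_i\le t\}-\int_0^tY_ie^{\theta_0(U_i)}d\Lambda_0$, define
\[
W_n^\circ(f)=n^{-1/2}\sum_i\int_0^\tau\{f(U_i)-\mu_tf\}\,dM_i(t).
\]

\head{Proposition 5.} {\it Assume A1--A3, and let $\zeta_a=a^\top b(\G)$ be the limit of $\sqrt n\,a^\top(\hat\beta-\beta_0)$.
\begin{enumerate}
\item[(i)] Always $\Var\zeta_a\le\sigma_a^2$.
\item[(ii)] The following are equivalent:
\begin{enumerate}
\item[(a)] $h_a\in\cT$ and $-h_a\in\cT$;
\item[(b)] $\sqrt n\,a^\top(\hat\beta-\beta_0)=W_n^\circ(e_a)+o_p(1)$;
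\item[(c)] $\zeta_a\sim N(0,\sigma_a^2)$;
\item[(d)] $\Var\zeta_a=\sigma_a^2$.
\end{enumerate}
\item[(iii)] If $\pm h^{(k)}\in\cT$ for all $k$, then $\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,I^{-1})$ and $\mathrm{LR}_n\Rightarrow\chi_p^2$.
\item[(iv)] If $h_a\in\cT$ and $-h_a\notin\cT$, then $E\zeta_a<0$, $\zeta_a$ is not normal, and
\[
P(\zeta_a\le t)>P\{N(0,\sigma_a^2)\le t\}\quad\text{for every }t.
\]
\end{enumerate}}

By Proposition 2, condition (a) concerns only the binding intervals. On each of them, the corresponding component of $h_a$ must be constant if a direction is imposed there, and affine otherwise. The condition is automatic when there are no binding intervals. In case (iii), inverting the likelihood ratio gives confidence regions for $\beta_0$ without estimating a variance.

\section{An example}

Take $p=d=1$, $\beta_0=0$ and $r_0=0$, with censoring that satisfies A1 and is independent of the covariates. Let $X$ be uniform, and let $Z$ be a treatment indicator with $P(Z=1\mid X=x)=\pi(x)$. For the two choices of $\pi$ below, A2 and A3 hold. Here $\langle f,g\rangle=P(\Delta=1)\operatorname{Cov}\{f(U),g(U)\}$, so $h$ equals $\pi$ up to a constant. The only binding interval is $(0,1)$.

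First let $\pi(x)=(1+x)/3$. Under the convex or the concave restriction, $\pm h\in\cT$. The estimator has the efficient normal limit and $\mathrm{LR}_n\Rightarrow\chi_1^2$, although the truth has no curvature. Under the increasing restriction, part (iv) applies and the limit has negative mean.

Next let $\pi(x)=(1+x^2)/3$. Under the convex restriction, $h\in\cT$ and $-h\notin\cT$. The limit is non-normal with negative mean. The Wald test against $\beta<0$ based on the variance $I^{-1}$ rejects too often in the limit, at every nominal level. Under the concave restriction the mean is positive.

Deng et al.\ (2021) concluded from simulations with independent covariates that convex and concave fits need no bias correction. The second case shows that with dependent covariates the bias can be of the same order as the standard error.

\section{Concluding remarks}

We have found the root-$n$ limit of SR-Cox at every point of its shape cone, and determined exactly when the linear coefficients have the efficient normal limit.

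The scope has some limits. Like Lang, Liu and Qin (2024), we assume bounded covariates and a fixed end of follow-up, whereas Deng et al.\ (2021) allow unbounded $Z$. Our A3 replaces the smoothness assumptions that Lang, Liu and Qin place directly on $h$, and is not implied by them. The rate in Proposition 1 is sufficient for our proofs and is not claimed to be sharp. Condition (2) does not cover a fixed number of quantile knots. Finally, when Proposition 5(iii) does not apply, the limit depends on the unknown binding intervals, and we have not addressed the calibration of tests in that case.

\section{Appendix}

We write $P_n$ for the empirical measure and $P$ for the true law. Positive constants $c,K$ do not depend on $n$ or on knots, and may change between occurrences. Bounds involving the data hold with probability tending to one, and $O_p$ terms are uniform over the stated ranges. Outer probability is used where necessary. The norm $\|\cdot\|_{BV}$ is the supremum norm plus the total variation.

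\subsection*{Preliminary estimates}

Call $Q_\delta=[\delta,1-\delta]^d$ the core, and put $|g|_\delta^2=|b|^2+\sum_j\int_\delta^{1-\delta}g_j^2$. For some $\delta_0\in(0,1/4)$, uniformly in $g\in H$ and $0\le\delta\le\delta_0$,
\begin{equation}
\|g\|^2\asymp|g|_0^2,\qquad \Var\{g(U)\mid X\in Q_\delta\}\asymp|g|_\delta^2. \tag{4}
\end{equation}
To see this, note that $\mu_t$ has a density with respect to the law of $U$ that is uniformly bounded above and below. Hence $\|g\|^2\asymp\Var g(U)$. On $H_0$, comparison with the uniform law and (1) give $\Var g(U)\asymp|g|_0^2$. So $H_0$ is closed in $L_2(P)$ modulo constants. By A2 the $z_k$ are linearly independent modulo this closed subspace, which proves the first relation. It follows that $E\{g(U)-\alpha\}^2\asymp|g|_0^2+\alpha^2$ for real $\alpha$. Now replace each $g_j$ by zero outside $[\delta,1-\delta]$. Since $f_X$ and $Z$ are bounded, each event $X_k\notin[\delta,1-\delta]$ contributes at most $K\delta(|g|_\delta^2+\alpha^2)$ to this expectation. The second relation follows for small $\delta$.

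Suppose that $\mathcal G$ is a uniformly bounded class with $\log N_{[\,]}(\epsilon,\mathcal G,L_2(P))\le K/\epsilon$. Then, for each fixed $\eta>0$,
\begin{equation}
|(P_n-P)f|\le\eta Pf^2+O_p(n^{-2/3}),\qquad f\in\mathcal G. \tag{5}
\end{equation}
Indeed, the bracketing maximal inequality (van der Vaart and Wellner 1996, Lemma 3.4.2) bounds the expected supremum of the left side over $Pf^2\le4^kn^{-2/3}$ by $K2^{k/2}n^{-2/3}$. By Markov's inequality, the remainder in (5) exceeds $An^{-2/3}$ with probability at most $K/A+\sum_{k\ge1}K2^{k/2}/(A+\eta4^{k-1})$. This tends to zero as $A\to\infty$.

The entropy condition holds for univariate functions with bounded $BV$ norm (ibid., Theorem 2.7.5). It is preserved by sums, products and exponentials of bounded classes. All classes to which we apply (5) are built in this way, and they are also Donsker.

Let $\cF_A=\{g\in H:|b|\le A,\ \|g_j\|_{BV}\le A\text{ for all }j\}$. Let $\ell_n^\delta$ be the log partial likelihood of the subjects in $Q_\delta$ alone, and put $W_n=n^{-1/2}\dot\ell_n(\theta_0)$.

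\head{Lemma 1.} {\it Assume A1 and A2, and fix $A$. Uniformly in $g\in\cF_A$, $\delta\le\delta_0$ and $t\le\tau$,}
\begin{gather}
\ell_n^\delta(\theta_0+g)-\ell_n^\delta(\theta_0)\le-cn|g|_\delta^2+O_p(n^{1/3}), \tag{6}\\
\|n^{-1}\{\dot\ell_n(\theta_0+g)-\dot\ell_n(\theta_0)\}+g\|_*\le K\|g\|^2+O_p(n^{-2/3}), \tag{7}\\
\Big|\hat\Lambda(t;\theta_0+g)-\hat\Lambda(t;\theta_0)+\int_0^t\mu_sg\,d\Lambda_0(s)\Big|\le K\|g\|^2+O_p(n^{-2/3}). \tag{8}
\end{gather}
{\it Moreover, $(W_n,\sqrt n\{\hat\Lambda(\cdot\,;\theta_0)-\Lambda_0\})\Rightarrow(\W,\mathbb B)$ in the uniform norms on $\cV$ and $[0,\tau]$, jointly with $W_n^\circ(f)\Rightarrow\W(f)$ for any fixed $f\in H$.}

\head{Proof.} Let $\hat S$ and $\hat\mu_t$ be the empirical versions of $S$ and $\mu_t$. Let $\bar N(t)=P_n\Delta1\{T\le t\}$, whose mean is $\int_0^tS\,d\Lambda_0$. The differences $\hat S-S$, $\bar N-E\bar N$ and $\hat\mu_tv-\mu_tv$, $v\in\cV$, are uniformly $O_p(n^{-1/2})$.

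Put $\varphi=e^g-1$. Since
\[
\hat\mu_tf-\mu_tf=(P_n-P)\{Y(t)e^{\theta_0}(f-\mu_tf)\}/\hat S(t),
\]
inequality (5) gives, for any fixed $\eta>0$,
\begin{equation}
|\hat\mu_tf-\mu_tf|\le\eta\|g\|^2+O_p(n^{-2/3}),\qquad f=\varphi\text{ or }\varphi v. \tag{9}
\end{equation}
The function $t\mapsto\mu_tf$ has $BV$ norm at most $KP|f|$. Let $\psi(t)$ be $\log\mu_te^g$, $\cov_t(g,v)$ or $1\{t\le t'\}\mu_tg/S(t)$. Then $\|\psi\|_{BV}\le K\|g\|$, and integration by parts yields
\begin{equation}
\Big|\int\psi\,d(\bar N-E\bar N)\Big|\le\|g\|O_p(n^{-1/2})\le\eta\|g\|^2+O_p(n^{-1}). \tag{10}
\end{equation}

For $\delta=0$, the left side of (6) divided by $n$ is $P_n\Delta g-\int\log\hat\mu_te^g\,d\bar N$. By (5), (9) and (10), it is at most
\[
\int(\mu_tg-\log\mu_te^g)S\,d\Lambda_0+K\eta\|g\|^2+O_p(n^{-2/3}).
\]
Since $g$ is bounded, $\log\mu_te^g-\mu_tg\ge c\,\cov_t(g,g)$. A small $\eta$ gives (6). For general $\delta$, multiply $Y(t)$ and $\Delta$ by $1\{X\in Q_\delta\}$ and include $\delta$ among the indices of the function classes. The entropy bounds are unchanged. By (4), each step holds with $|g|_\delta$ in place of $\|g\|$.

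The score difference in (7), evaluated at $v$, equals
\[
-\int\frac{\hat\mu_t(\varphi v)-\hat\mu_t\varphi\,\hat\mu_tv}{1+\hat\mu_t\varphi}\,d\bar N(t).
\]
By (9) and $|\varphi-g|\le Kg^2$, the integrand is $\cov_t(g,v)+O(\|g\|^2)+O_p(n^{-2/3})$. Now (10) gives (7). In the same way, (8) follows from $d\hat\Lambda(t;\theta_0+g)=d\bar N(t)/\{\hat S(t)(1+\hat\mu_t\varphi)\}$.

Finally,
\[
W_n(v)=\sqrt nP_n\!\int(v-\hat\mu_tv)\,dM,\qquad
\hat\Lambda(t;\theta_0)-\Lambda_0(t)=P_n\!\int_0^t\frac{dM}{\hat S}.
\]
Apply (5) to the mean-zero functions $\int\psi\,dM$ with $\|\psi\|_{BV}\le K$. It shows that replacing $\hat\mu_t,\hat S$ by $\mu_t,S$ changes the two averages by $O_p(n^{-2/3})$. The Donsker theorem then applies. The martingale covariance formula gives the stated covariances and zero cross-covariance. \hfill$\square$

\subsection*{Control of the boundary and proof of Proposition 1}

The set $\cA_n=\{\theta\in\cK:\ell_n(\theta)\ge\ell_n(\theta_0)-n^{1/3}\}$ is convex. It contains $\theta_0$ and, for large $n$, also $\hat\theta$. Define the seminorm
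\[
\|g\|_{\infty,\delta}=\max\Big\{|b|,\ \max_j\sup_{[\delta,1-\delta]}|g_j|\Big\}.
\]
Let $p_i$ be the share of subject $i$ in the sum $\sum_lY_l(T_i)e^{\theta(U_l)}$, and let $\pi_i$ be the total share of subjects outside $Q_\delta$. Then
\begin{equation}
R_\delta(\theta):=\ell_n^\delta(\theta)-\ell_n(\theta)
=-\sum_{X_i\in Q_\delta}\Delta_i\log(1-\pi_i)-\sum_{X_i\notin Q_\delta}\Delta_i\log p_i. \tag{11}
\end{equation}
Every subject makes a nonnegative contribution to (11).

\head{Lemma 2.} {\it Under A1 and A2, uniformly in $\theta=\theta_0+g\in\cA_n$,}
\[
\|g\|_{\infty,\delta_n/2}\le K,\qquad |g|_{\delta_n}^2=o_p(\delta_n),\qquad R_{\delta_n}(\theta)=O_p(n^{1/3}\log^6n).
\]

\head{Proof.} Put $\delta'=n^{-2/3}\log n$, and let $\delta$ be $\delta'$ or $\delta_n$. At most $Kn\delta$ subjects lie outside $Q_\delta$. The central cube $Q_{1/4}$ contains at least $cn$ failures and at least $cn$ survivors to $\tau$. If $\theta$ is bounded by a fixed constant, then $\pi_i\le K\delta$ and $p_i\ge c/n$, so $R_\delta(\theta)\le Kn\delta\log n$. This applies to $\theta_0$.

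Suppose that $\theta\in\cA_n$ and $\|g\|_{\infty,\delta}\le B$, where $B\ge1$. Then $\theta_0+g/B\in\cK$. Every component of a member of $\cK$ consists of at most two monotone pieces. So $g/B$ agrees on the core with a member of a fixed class $\cF_A$. By concavity,
\[
\ell_n^\delta(\theta)-\ell_n^\delta(\theta_0)\le B\{\ell_n^\delta(\theta_0+g/B)-\ell_n^\delta(\theta_0)\}.
\]
Combining this with (6) and the definition of $\cA_n$ gives
\begin{equation}
cn|g|_\delta^2/B+R_\delta(\theta)\le B\,O_p(n^{1/3})+Kn\delta\log n. \tag{12}
\end{equation}

Take $\delta=\delta'$ and $B=\log^2n$, still assuming $\|g\|_{\infty,\delta'}\le B$. Then
\[
|g|_{\delta'}^2=O_p(n^{-2/3}\log^4n),\qquad R_{\delta'}(\theta)=O_p(n^{1/3}\log^2n).
\]
A monotone, convex or concave function satisfies $r(x)^2\le K\eta^{-1}\int_{x-2\eta}^{x+2\eta}r^2$. For monotone $r$, compare $r(x)$ with its averages on the two sides. For convex $r$, average the inequalities
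\[
2r(x+u)-r(x+2u)\le r(x)\le\tfrac12\{r(x-u)+r(x+u)\}
\]
over $0<u<\eta$, and for concave $r$ change the sign. Taking $\eta=\delta_n/8$ gives $\|g\|_{\infty,\delta_n/2}\le K$.

We next exclude $\|g\|_{\infty,\delta'}=B$. In that case $|r_j(x)|\ge B/2$ for some $j$ and some $x$ which, by symmetry, we may take in $[\delta',\delta_n/2)$. The function $r_j$ is bounded by $K$ on $[1/4,3/4]$. Its shape therefore forces either $r_j\ge B/2$ on all of $[0,x]$, or $r_j\le-B/2$ on all of $[0,x]$. This is immediate for monotone $r_j$. For convex $r_j$, extending the chord between $1/4$ and $1/2$ gives $r_j(x)\ge-3K$. So $r_j(x)\ge B/2$, and convexity extends this bound to the left. The concave case is symmetric.

Consider the slab where $x_j<\delta'$ and all other coordinates lie in $[1/4,3/4]$. There are $2d$ slabs of this kind. Each contains at least $cn\delta'$ failures and at least one survivor to $\tau$.
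\begin{itemize}
\item If $r_j\le-B/2$ on the slab, compare each failure in it with a central survivor. This gives $\log p_i\le-B/2+K$. By (11), $R_{\delta'}(\theta)\ge cn^{1/3}\log^3n$, which contradicts the bound above.
\item If $r_j\ge B/2$ on the slab, compare each central failure with a survivor in the slab. This gives $\ell_n(\theta)\le-cn\log^2n$. Since $\ell_n(\theta_0)\ge-Kn\log n$, this contradicts $\theta\in\cA_n$.
\end{itemize}
Thus no point of $\cA_n$ has $\|g\|_{\infty,\delta'}=B$. As $\cA_n$ is convex and contains $\theta_0$, all its points have $\|g\|_{\infty,\delta'}<B$. The first two claims follow. The third is (12) with $\delta=\delta_n$ and a constant $B$. \hfill$\square$

\medskip
For $\theta\in\cK(D)$, define a trimmed spline $\theta^\flat$ that agrees with $\theta$ on $Q_{\delta_n}$. Outside $[\delta_n,1-\delta_n]$, continue monotone components as constants. Continue curved components linearly, using the slope from inside the interval. If a curved type includes a direction, leave unchanged the end at which that shape is flattest; for a convex increasing component this is the left end. Trimming only deletes jumps or changes of slope, and in each of the eight cases
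\begin{equation}
\theta^\flat\in\cK(D),\qquad \theta-\theta^\flat\in\cK(D). \tag{13}
\end{equation}

\head{Lemma 3.} {\it Assume A1 and A2. Uniformly over splines $\theta\in\cA_n$, the function $g^\flat=\theta^\flat-\theta_0$ lies in a fixed class $\cF_A$, $\|g^\flat\|^2=O_p(\delta_n)$, and}
\begin{gather*}
\|n^{-1/2}\dot\ell_n(\theta)-W_n+\sqrt n\,g^\flat\|_*=o_p(1),\\
\sup_{t\le\tau}\Big|\hat\Lambda(t;\theta)-\hat\Lambda(t;\theta_0)+\int_0^t\mu_sg^\flat\,d\Lambda_0(s)\Big|=o_p(n^{-1/2}).
\end{gather*}

\head{Proof.} By the first bound in Lemma 2, a curved component has slopes at most $K/\delta_n$ in absolute value at $\delta_n$ and $1-\delta_n$. The slopes of its trimmed version outside the core are no larger. Hence $g^\flat\in\cF_A$, and $\|g^\flat\|^2\le K|\theta-\theta_0|_{\delta_n}^2+K\delta_n$.

At a failure in the core, the weighted risk-set mean of $v\in\cV$ differs from its core version by at most $K\pi_i$. The jump of $\hat\Lambda$ is $1-\pi_i$ times its core version, which is at most $K/n$. The core versions are the same for $\theta$ and $\theta^\flat$. A failure outside the core contributes at most $K$ to the score and $K/n$ to $\hat\Lambda$. Since $\pi_i\le-\log(1-\pi_i)$, we get
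\begin{multline*}
\|\dot\ell_n(\theta)-\dot\ell_n(\theta^\flat)\|_*+n\sup_t|\hat\Lambda(t;\theta)-\hat\Lambda(t;\theta^\flat)|\\
\le K\{n\delta_n+R_{\delta_n}(\theta)+R_{\delta_n}(\theta^\flat)\}=o_p(\sqrt n).
\end{multline*}
Now apply (7) and (8) to $g^\flat$. \hfill$\square$

\medskip
Proposition 1 follows from Lemma 3 at $\hat\theta$, relation (4), the bound $|\mu_tg|\le K\|g\|$, and the last assertion of Lemma 1.

\subsection*{Proof of Proposition 2}

By (4), we may treat each component separately in $L_2[0,1]$. We drop the index $j$ and the normalization (1). The stated conditions hold for $t(r-r_0)$ and are preserved under $L_2$ limits, so they are necessary.

For sufficiency we use the bipolar theorem. Let $\psi\in L_2$ satisfy $\int\psi(r-r_0)\le0$ for all $r$ of the prescribed shape. We must show that $\int\psi g\le0$. By reflections and sign changes, it is enough to consider the increasing, convex and convex increasing types.

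For the increasing type put $\gamma_u(x)=1\{x\ge u\}$ and $\nu=dr_0$. For the other two put $\gamma_u(x)=(x-u)_+$ and $\nu=dr_0'$. Then $\int\psi=0$ and $\Gamma(u):=\int\psi\gamma_u\le0$. For compact $E\subset(0,1)$, both functions $r_0\pm\int_E\gamma_u\,d\nu(u)$ have the shape, so $\int_E\Gamma\,d\nu=0$. By continuity, $\Gamma$ vanishes on the support of $\nu$ in $(0,1)$. In the convex cases $\Gamma'$ also vanishes there, since these points are maxima. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\psi=0$ almost everywhere on the support.

The complementary intervals $(u_1,u_2)$ are the binding intervals. In the increasing case $\Gamma$ vanishes at both endpoints, including $0$ and $1$. So $\int_{u_1}^{u_2}\psi g=\int_{u_1}^{u_2}\Gamma g'\le0$ for smooth increasing $g$. In the convex cases $\Gamma'(u_1)=\Gamma'(u_2)=\Gamma(u_2)=0$, and for smooth convex $g$,
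\[
\int_{u_1}^{u_2}\psi g=\Gamma(u_1)g'(u_1)+\int_{u_1}^{u_2}\Gamma g''.
\]
We have $\Gamma(u_1)=0$ if $u_1>0$. The same holds for $u_1=0$ if $r_0(x)-\epsilon x$ has the shape for some $\epsilon>0$. In the only remaining case, the type is convex increasing and $r_0$ is constant on the interval, so $g'(u_1)\ge0$ by hypothesis. The integral is therefore nonpositive in all cases. Smooth functions of each shape are $L_2$-dense among square integrable functions of that shape on the interval. Summing over intervals completes the proof. \hfill$\square$

\subsection*{Proof of Proposition 3}

We begin with one variable. The next lemma is a weighted, dual form of the stability of spline projections in $W^{1,1}$, a subject studied by Crouzeix and Thom\'ee (1987).

\head{Lemma 4.} {\it Let $w$ be bounded away from zero and infinity on $[0,1]$. For a given finite partition into cells, let $V$ be either the right-continuous step functions or the continuous piecewise linear functions. In the second case assume that $w$ is continuous, and allow the additional requirement that members of $V$ be constant on one end cell. Let $\sigma$ be a finite signed measure of total mass zero, and let $s\in V$ solve $\int svw=\int v\,d\sigma$ for all $v\in V$. Then}
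\[
\sup_u\Big|\int_u^1sw\Big|\le K\sup_u|\sigma([u,1])|,
\]
{\it where $K$ depends only on $w$.}

\head{Proof.} Put $F(u)=\sigma([u,1])$ and $G(u)=\int_u^1sw$. Then $G(0)=G(1)=0$. For step functions, $G=F$ at the knots and $G$ is monotone between them. This proves the claim.

For linear splines, call a cell free if its slope is unrestricted. If there is no free cell, then $s=0$. For a free cell $J$, testing with $v'=1_J$ gives $\int_JG=\int_JF$. Choose $\eta>0$ so that $\sup w\le\frac54\inf w$ on every interval of length at most $\eta$.

Suppose first that all free cells have length at most $\eta$. After a change of sign, let $A=\|G\|_\infty=G(x^*)>0$. We may take $x^*$ in a closed free cell $J$, because $G$ is monotone on a constant end cell. As $x^*$ is an interior maximum of the $C^1$ function $G$, we have $s(x^*)=0$. So, on $J$,
\[
A-G(x)=\kappa\int_{x^*}^x(y-x^*)w(y)\,dy\qquad\text{with }\kappa\ge0.
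\]
Let $l$ be the distance from $x^*$ to either endpoint of $J$. Evaluation at that endpoint gives $\kappa l^2\inf_Jw/2\le2A$. The mean of $A-G$ on that side of $x^*$ is thus at most $\kappa l^2\sup_Jw/6\le5A/6$. The mean of $G$ on $J$ is at least $A/6$, and so $A\le6\|F\|_\infty$.

In general, divide every free cell longer than $\eta$ into subcells with lengths in $[\eta/2,\eta]$. Let $s_1$ and $G_1$ correspond to the refined space, so that $\|G_1\|_\infty\le6\|F\|_\infty$. On a new subcell $s_1$ is affine. It therefore has constant sign and at least half its maximal modulus on an interval covering a quarter of the subcell. Considering the increment of $G_1$ there gives $|s_1|\le K\|F\|_\infty$ on the subcell.

Let $s_2\in V$ interpolate $s_1$ at the endpoints of the original cells. It equals $s_1$ on undivided cells, so $\|s_2-s_1\|_\infty\le K\|F\|_\infty$. Since $s$ is the $L_2(w)$ projection of $s_1$ on $V$,
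\[
\|s-s_1\|_{L_2(w)}\le\|s_2-s_1\|_{L_2(w)}\le K\|F\|_\infty.
\]
Hence $\|G-G_1\|_\infty\le K\|F\|_\infty$. \hfill$\square$

\head{Step 1: additive spline spaces.} Put $w_j(x_j)=\iint m_0(t,x)\,dx_{-j}\,d\Lambda_0(t)$. This function is bounded away from zero, has bounded variation, and is continuous for curved types. For $f\in L_2[0,1]$, regarded as a function of $x_j$, and $v\in H$, the definition of the inner product gives
\begin{equation}
\langle f,v\rangle=\int fv_jw_j+\int f\kappa_{j,v}, \tag{14}
\end{equation}
where
\[
\kappa_{j,v}(x_j)=\iint\Big[b(v)^\top m_1+\Big\{\sum_{k\ne j}v_k(x_k)-\mu_tv\Big\}m_0\Big]\,dx_{-j}\,d\Lambda_0(t).
\]
By A3 and (4), $\|\kappa_{j,v}\|_{BV}\le K\|v\|$. Integration by parts, in (14) with $v=z_k$ and in $\mu_tg_j=S(t)^{-1}\int g_jm_0\,dx$, also gives
\begin{equation}
|\langle z_k,g\rangle|+\sup_t|\mu_tg|\le K\|g\|_w. \tag{15}
\end{equation}

Let $V\subset H$ be the linear span of a face of $\cK(D)$ or $\cK(D)\cap H_0$. A face is obtained by setting some jumps or changes of slope to zero, and possibly the slope at the flattest end. So, once constants are added, the component spaces $V_j$ are of the kinds in Lemma 4. Let $g=P_VL\in V$ solve $\langle g,v\rangle=L(v)$ for $v\in V$, where $L$ is given by $a$ and $\sigma_1,\ldots,\sigma_d$.

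Let $s_j$ be the solution in Lemma 4 for $(V_j,w_j,\sigma_j)$. Since $1/w_j$ has bounded variation, $\sup_u|\int_{1/2}^us_j|\le K\|L\|_*$. Let $s\in V$ be the sum of the $s_j$, normalized by (1). The normalizing constants are at most $K\|L\|_*$ in absolute value, so $\|s\|_w\le K\|L\|_*$. For $v\in V$, (14) and integration by parts give
\[
|\langle g-s,v\rangle|=\Big|a^\top b(v)-\sum_j\int s_j\kappa_{j,v}\Big|\le K\|L\|_*\|v\|.
\]
Taking $v=g-s$ yields $\|g-s\|\le K\|L\|_*$. Therefore $\|P_VL\|_w\le K\|L\|_*$, uniformly in $V$ and $D$.

\head{Step 2: polyhedral cones.} Let $\mathcal C$ be $\cK(D)$ or $\cK(D)\cap H_0$, and put $L_t=L+t(L'-L)$. The path $t\mapsto\Pi_{\mathcal C}L_t$ is continuous. At each $t$ it equals $P_VL_t$, where $V$ spans the face containing it in its relative interior. There are finitely many affine maps $t\mapsto P_VL_t$, and two distinct ones agree at no more than one point. So the path is piecewise affine. By Step 1 its derivative has $\|\cdot\|_w$-norm at most $K\|L'-L\|_*$, which proves (3).

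\head{Step 3: tangent cones.} Let $D$ contain the grid $D_n=\{k/n^2:0<k<n^2\}$, and define
\[
\Phi_{n,D}L=\sqrt n\{\Pi_{\cK(D)}(\theta_0+n^{-1/2}L)-\theta_0\}.
\]
This is the projection on $\sqrt n\{\cK(D)-\theta_0\}\subset\cT$, and it satisfies (3) with the same constant.

Every $g\in\cT$ is a limit in $H$ of points $g_n\in\sqrt n\{\cK(D_n)-\theta_0\}$. It suffices to check this for $g=t(\theta-\theta_0)$. For $n\ge t^2$, the function $\theta_0+g/\sqrt n$ lies in $\cK$ and its components have uniformly bounded variation. Its interpolant on $D_n$ is then within $K/n$ of it in $H$, as required.

Take $f\in H$ and $g=\Pi_\cT f$. The projection inequality gives
\[
\|\Phi_{n,D}f-g\|^2\le\|f-\Phi_{n,D}f\|^2-\|f-g\|^2\le\|f-g_n\|^2-\|f-g\|^2\to0,
\]
uniformly in $D\supset D_n$. Passing to the limit proves (3) for $\cT$. The same argument applies to $\cT_0$ and to the projection $\Phi^0_{n,D}$ on $\sqrt n\{(\cK(D)\cap H_0)-r_0\}$, where $r_0=\sum_jr_{0j}$. \hfill$\square$

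\medskip
We record a consequence. Suppose that score functionals $L_n$ converge to $L\in H_*$ in $\|\cdot\|_*$. Approximating $L$ by an element of $H$, and using the common Lipschitz constant, gives
\begin{equation}
\sup_{D\supset D_n}\big(\|\Phi_{n,D}L_n-\Pi_\cT L\|_w+\|\Phi^0_{n,D}L_n-\Pi_{\cT_0}L\|_w\big)\to0. \tag{16}
\end{equation}

\subsection*{Proof of Proposition 4}

\head{Step 1: an exact projection formula.} We pass from an approximate maximizer to an exact maximizer of a perturbed criterion, in the spirit of Ekeland (1974). Let $D$ consist of $D_n$ and the knots of $\hat\theta$. Let $\check\theta$ maximize
\[
\ell_n(\theta)-\tfrac n2\|\theta-\hat\theta\|^2\quad\text{over }\cK(D).
\]
It exists because $\ell_n\le0$ and the cone is closed and finite-dimensional. By (2), $n\|\check\theta-\hat\theta\|^2\le2\epsilon_n$, and $\check\theta\in\cA_n$. The score functional
\[
\rho=n^{-1/2}\dot\ell_n(\check\theta)-\sqrt n(\check\theta-\hat\theta)
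\]
is nonpositive on $\cK(D)$ and vanishes at $\check\theta$. By (13) it also vanishes at $\check\theta^\flat$.

Put $G_n=\sqrt n(\check\theta^\flat-\theta_0)$. Then $\rho(g-G_n)\le0$ for all $g\in\sqrt n\{\cK(D)-\theta_0\}$. This variational inequality and Lemma 3 give, respectively,
\begin{equation}
G_n=\Phi_{n,D}(G_n+\rho),\qquad \|G_n+\rho-W_n\|_*=o_p(1). \tag{17}
\end{equation}

\head{Step 2: the estimators.} By (17) and (3), $G_n=\Phi_{n,D}W_n+o_p(1)$ in $H_w$. We use Lemma 1, (16), and the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1). Applied to $L\mapsto\sup_{D\supset D_n}\|\Phi_{n,D}L-\Phi_{n,D_n}L\|_w$, it shows that the random set $D$ may be replaced by $D_n$. Applied to $\Phi_{n,D_n}$, it gives $G_n\Rightarrow\G$, jointly with the limits in Lemma 1.

Both $\hat\theta^\flat$ and $\check\theta^\flat$ are bounded by a constant, and they equal $\hat\theta$ and $\check\theta$ on the core. Hence
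\[
\|\hat\theta^\flat-\check\theta^\flat\|_w\le K\|\hat\theta-\check\theta\|+K\delta_n=o(n^{-1/2}).
\]
Thus $\sqrt n(\hat\theta^\flat-\theta_0)\Rightarrow\G$ in $H_w$. This proves the first two limits. The third follows from Lemma 3 at $\hat\theta$ and (15).

\head{Step 3: the likelihood ratio.} The function $q_n(b)=pl_n(\beta_0+b/\sqrt n)-pl_n(\beta_0)$ is finite and concave. Since $Z$ is bounded, the Hessian of $\ell_n$ in $\beta$ has norm at most $Kn$ everywhere. The following statements are uniform for $b$ in a compact set.

Choose a spline with coefficient $\beta=\beta_0+b/\sqrt n$ whose log partial likelihood is within $1/n$ of $pl_n(\beta)$. It lies in $\cA_n$, because $\ell_n(\theta_0+b^\top z/\sqrt n)-\ell_n(\theta_0)=O_p(1)$. Repeat Step 1 with $\beta$ held fixed, and write the result as $\check\theta_b=\beta^\top z+\check r_b$. We obtain
\[
\sqrt n(\check r_b^\flat-r_0)=\Phi^0_{n,D}(W_n-b^\top z)+o_p(1)\quad\text{in }H_w.
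\]
By Lemma 3 and (15), the vector $s_n(b)=n^{-1/2}\dot\ell_n(\check\theta_b)(z)$ satisfies
\[
s_n(b)=W_n(z)-\big\langle z,\ b^\top z+\Phi^0_{n,D}(W_n-b^\top z)\big\rangle+o_p(1).
\]
The Hessian bound gives $q_n(b+u)\ge q_n(b)-1/n+u^\top s_n(b)-K|u|^2$ for all $u$. Therefore every supergradient of $q_n$ at $b$ is within $2\sqrt{K/n}$ of $s_n(b)$.

For $L\in H_*$ define
\begin{align*}
\Psi(L,b)&=L(z)-\big\langle z,\ b^\top z+\Pi_{\cT_0}(L-b^\top z)\big\rangle,\\
q(L,b)&=\int_0^1b^\top\Psi(L,tb)\,dt.
\end{align*}
Apply (16) as in Step 2; it is uniform in $b$ by the common Lipschitz bound. Integrating the supergradients along rays gives $q_n\Rightarrow q(\W,\cdot)$ uniformly on compact sets, jointly with the previous limits. By (2),
\[
\mathrm{LR}_n=2q_n\{\sqrt n(\hat\beta-\beta_0)\}+O(\epsilon_n)\ \Rightarrow\ \lambda(\W),
\]
where $\lambda(L)=2q\{L,b(\Pi_\cT L)\}$ is continuous on $H_*$.

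For $f\in H$, $\Psi(f,b)$ is the gradient in $b$ of $-\frac12\dist^2(f-b^\top z,\cT_0)$. Since $\cT=\operatorname{span}(z)+\cT_0$,
\[
\lambda(f)=\dist^2(f,\cT_0)-\dist^2(f,\cT)=\|\Pi_\cT f\|^2-\|\Pi_{\cT_0}f\|^2.
\]
Finally, $\lambda(\W_m)\to\lambda(\W)$ almost surely. \hfill$\square$

\subsection*{Proof of Proposition 5}

Write $e=e_a$, $\sigma=\sigma_a$ and $F(L)=a^\top b(\Pi_\cT L)$, so that $\zeta_a=F(\W)$. The map $F$ is continuous and positively homogeneous on $H_*$. For $g\in H$ we have $a^\top b(g)=\langle e,g\rangle$, so $F(f)=\langle e,\Pi_\cT f\rangle$ for $f\in H$.

The cone $\cT$ contains $\operatorname{span}(z)$. Hence $h_a\in\cT$ if and only if $-e\in\cT$, and $-h_a\in\cT$ if and only if $e\in\cT$. Also $\langle f-\Pi_\cT f,g\rangle\le0$ for all $g\in\cT$. Taking $f=\W_m$ and passing to the limit gives, almost surely,
\begin{equation}
\zeta_a\le\W(e)\ \text{ if }h_a\in\cT,\qquad \zeta_a\ge\W(e)\ \text{ if }-h_a\in\cT. \tag{18}
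\end{equation}

\head{Part (i).} The variable $F(\W_m)$ is a $\sigma$-Lipschitz function of $(\xi_1,\ldots,\xi_m)$. By Gaussian concentration, its almost sure convergence to $\zeta_a$ also holds in $L_2$. We use the Hermite proof of the Gaussian Poincar\'e inequality. If $J_k$ is the projection on the $k$th Wiener chaos, then
\[
\sum_{k\ge1}kE\{J_kF(\W_m)\}^2=E|\nabla_\xi F(\W_m)|^2\le\sigma^2.
\]
Fatou's lemma gives
\begin{equation}
\Var\zeta_a=\sum_{k\ge1}E(J_k\zeta_a)^2\le\sum_{k\ge1}kE(J_k\zeta_a)^2\le\sigma^2. \tag{19}
\end{equation}

\head{Part (ii).} Under (a), (18) gives $\zeta_a=\W(e)$. Joint convergence with $W_n^\circ(e)$ then gives (b). Clearly (b) implies (c), and (c) implies (d).

Assume (d). By (19), the chaoses of order two and higher vanish. So $F(\W)=E\zeta_a+\W(e')$ almost surely, for some $e'\in H$ with $\|e'\|=\sigma$. By the Cameron--Martin theorem, shifting $\W$ by an element of $H$ preserves null sets. Thus, for $f\in H$ and integers $t\ge1$,
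\[
F(\W+tf)=E\zeta_a+\W(e')+t\langle e',f\rangle\quad\text{almost surely}.
\]
Dividing by $t$ and letting $t\to\infty$ gives $F(f)=\langle e',f\rangle$. In particular, $\langle e,\Pi_\cT(\pm e')\rangle=\pm\sigma^2$, while $\|\Pi_\cT(\pm e')\|\le\sigma=\|e\|$. Equality in the Cauchy--Schwarz inequality forces $\Pi_\cT(\pm e')=\pm e$. So $\pm e\in\cT$, which is (a).

\head{Part (iii).} The normal limit follows from (ii). Under the hypothesis, $\cT$ is the orthogonal sum of $\cT_0$ and the $p$-dimensional space $\operatorname{span}(z-h)$. Hence $\lambda(\W_m)$ is the squared norm of the projection of $\W_m$ on that space. Its limit is $\chi_p^2$.

\head{Part (iv).} By (18), $\zeta_a\le\W(e)$. By (ii), the inequality is strict with positive probability. Hence $E\zeta_a<0$.

Choose the basis with $\phi_1=a^\top z/\|a^\top z\|$, and put $\alpha=\langle e,\phi_1\rangle>0$. Since $\pm\phi_1\in\cT$, we have $\Pi_\cT(f+t\phi_1)=\Pi_\cT f+t\phi_1$. Therefore
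\[
\zeta_a=\alpha\xi_1+\zeta',\qquad \W(e)=\alpha\xi_1+W',
\]
where $(\zeta',W')$ is independent of $\xi_1$, $\zeta'\le W'$, and $P(\zeta'<W')>0$. Conditioning on $(\zeta',W')$ shows that $\zeta_a$ has a continuous law, and that $P(\zeta_a\le t)>P\{\W(e)\le t\}$ for every $t$. By (i) and (ii), $\Var\zeta_a<\sigma^2$. A normal law with this variance would violate the last inequality as $t\to-\infty$. So $\zeta_a$ is not normal. \hfill$\square$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. {\it Electron. J. Statist.} 11.

Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. {\it J. R. Stat. Soc. B} 78.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. {\it Electron. J. Statist.} 10.

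Cheng, G. (2009). Semiparametric additive isotonic regression. {\it J. Statist. Plann. Inference} 139.

Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Ann. Math. Statist.} 25.

Chung, Y., Ivanova, A., Hudgens, M. G. and Fine, J. P. (2018). Partial likelihood estimation of isotonic proportional hazards models. {\it Biometrika} 105.

Crouzeix, M. and Thom\'ee, V. (1987). The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. {\it Math. Comp.} 48.

Deng, G., Xu, G., Wang, X., Fu, Q. and Qin, J. (2021). Active-set algorithms based statistical inference for shape-restricted generalized additive Cox regression models. arXiv:2106.15735.

D\"umbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. {\it IMS Lecture Notes Monogr. Ser.} 55.

Ekeland, I. (1974). On the variational principle. {\it J. Math. Anal. Appl.} 47.

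Geyer, C. J. (1994). On the asymptotics of constrained $M$-estimation. {\it Ann. Statist.} 22.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. {\it Ann. Statist.} 27.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. {\it J. Statist. Plann. Inference} 107.

It\^o, K. and Nisio, M. (1968). On the convergence of sums of independent Banach space valued random variables. {\it Osaka J. Math.} 5.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. {\it Ann. Statist.} 42.

Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In {\it Nonparametric Techniques in Statistical Inference}. Cambridge University Press.

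van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
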